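# Leader-based Strategies for Unimodal Bandits Percolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian and Bernoulli bandits that are unimodal on a large or infinite graph of maximum degree $d$. The IMED-UB and KLUCB-UB strategies of Saber, Ménard and Maillard (2020) only pull the empirical best arm or its neighbours, so one may expect them to be insensitive to the number of arms. We show instead that they explore a percolation cluster of arms with lucky first rewards. Even when started at the optimal arm, they can escape to infinity and suffer linear regret, on $\mathbb Z^2$ for Bernoulli rewards and on high-dimensional lattices for Gaussian rewards. In the Gaussian case, we locate the transition at the gap $\sqrt{2\log d}$ and show that almost every arm of the hypercube is pulled. If every sub-optimal arm has a neighbour better by $\delta$, we give guarantees for IMED-UB that are free of the number of arms. Its worst-case burn-in is then $\exp\big((\sqrt2+o(1))(\log d)^{3/2}/\delta\big)$ in probability. Lastly, we give a strategy that is asymptotically optimal on every graph of bounded degree, and whose burn-in is polynomial in $d$ and $1/\delta$.

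## 1 Introduction

In a stochastic multi-armed bandit (Thompson, 1933; Robbins, 1952), each arm $a\in\mathcal A$ carries an unknown distribution $\nu_a$ with mean $\mu_a$. A learner pulls arms $a_1,a_2,\dots$ and observes one sample per pull. Let $\mu^\star$ be the largest mean, $\Delta_a=\mu^\star-\mu_a$, and $N_a(T)$ the number of pulls of $a$ up to time $T$. The regret is
$$R(\nu,T)=\sum_{a\in\mathcal A}\Delta_a\,\mathbb E[N_a(T)].$$
Without further assumptions, every sub-optimal arm costs a multiple of $\log T$ (Lai and Robbins, 1985). Structural assumptions are meant to avoid paying for every arm.

**Unimodal-structure.** The arms are the vertices of a connected graph $G$ of maximum degree $d$, with $2\le d<\infty$. We allow $G$ to be infinite. Rewards are either Gaussian with variance $1$ or Bernoulli with means in $(0,1)$. There is a unique optimal arm $a^\star$, and from every other arm a finite path with strictly increasing means leads to $a^\star$. This model goes back to Yu and Mannor (2011) and Combes and Proutière (2014). The latter proved that consistent strategies satisfy
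$$\liminf_{T\to\infty}\frac{R(\nu,T)}{\log T}\ge c(\nu):=\sum_{a\in\mathcal V_{a^\star}}\frac{\Delta_a}{\mathrm{KL}(\mu_a|\mu^\star)},$$
where $\mathcal V_a$ is the set of neighbours of $a$. The number of arms does not appear in $c(\nu)$.

**Leader-based strategies.** On finite graphs, $c(\nu)$ is attained by OSUB (Combes and Proutière, 2014), by unimodal Thompson sampling (Paladino et al., 2017; Trinh et al., 2020), and by IMED-UB and KLUCB-UB (Saber et al., 2020). The last two adapt ideas of Honda and Takemura (2015) and use no forcing. All four play around the empirical best arm, called the leader.

The finite-time bound of Saber et al. (2020) contains a term proportional to $|\mathcal A|^2$. They attribute the difficulty of large graphs to a first arm chosen far from $a^\star$. Saber et al. (2021) remove $|\mathcal A|$ from the bound for each arm. However, their version starts by pulling every arm, and the resulting regret bound is still linear in $|\mathcal A|$.

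**Goal.** IMED-UB starts from one arm and only looks at neighbours, so it can be run on an infinite graph. We ask whether it still works there, and what can replace $|\mathcal A|$ in its guarantee. We are not aware of earlier work on this question.

**Contributions.** The answer is governed by site percolation, and a perfect initialization does not help. An arm with a lucky first reward becomes the leader and has its neighbours pulled. Some of those are lucky in turn, and the chain need never stop. The picture is that of invasion percolation (Wilkinson and Willemsen, 1983), except that a leader can resample a lucky neighbour and erase its luck.

Theorem 2 gives conditions for escape to infinity, and Theorem 3 gives a converse. Together they yield an exact criterion in high dimension (Corollary 4). Theorem 5 locates the critical gap, and Theorem 6 treats the hypercube. Theorem 7 removes $|\mathcal A|$ from the guarantee of IMED-UB and determines the exponential price. Theorem 8 shows that a different strategy avoids both the escape and this price.

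**Notations.** The $n$-th pull of $a$ returns $X_{a,n}$, and all these variables are independent. We write $\hat\mu_a^n$ for the average of the first $n$ of them, and $\hat\mu_a(t)=\hat\mu_a^{N_a(t)}$. We often use the maximal inequality
$$\mathbb P\big(\exists n\ge k:\ \pm(\hat\mu_a^n-\mu_a)\ge x\big)\le e^{-kx^2/2},\qquad x\ge0. \tag{1}$$
By $a\to\infty$ we mean that $a$ leaves every finite set. The letter $C$ denotes absolute constants.

In *$p$-percolation*, each arm is occupied independently with probability $p$. The threshold $p_c(G)$ is the infimum of the $p$ for which an infinite occupied cluster exists with positive probability. It equals $1/(d-1)$ on the $d$-regular tree, and $p_c(\mathbb Z^2)<0.68$ (Wierman, 1995).

We also use a theorem of Kesten (1990). Fix $\gamma>1$ and take $p=\gamma/(2k)$ on $\mathbb Z^k$. Given that the origin is occupied, the probability that its cluster is infinite tends, as $k\to\infty$, to the positive root of $y=1-e^{-\gamma y}$.

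## 2 Leader-based strategies

The *leader* $\hat a_t$ is an arm with the largest empirical mean among the arms already pulled. If there are several, it is a least pulled one. Its empirical mean is denoted by $\hat\mu^\star(t)$. Saber et al. (2020) let unpulled arms compete with the value $0$. The two conventions agree whenever $\hat\mu^\star(t)>0$, and ours keeps the strategy local.

> **Algorithm 1: IMED-UB.** Pull an arm $a_1$. At each time $t\ge1$, pull an arm of $\{\hat a_t\}\cup\mathcal V_{\hat a_t}$ that minimizes
> $$I_a(t)=N_a(t)\,\mathrm{KL}\big(\hat\mu_a(t)\,|\,\hat\mu^\star(t)\big)+\log N_a(t),$$
> where $I_a(t)=-\infty$ if $a$ is unpulled.

KLUCB-UB instead maximizes the largest $u\ge\hat\mu_a(t)$ such that
$$N_a(t)\,\mathrm{KL}(\hat\mu_a(t)|u)\le\log_+\big(N_{\hat a_t}(t)/N_a(t)\big).$$
We break ties in favour of unpulled arms, then in favour of the leader. For Gaussian rewards, this is almost surely no restriction. Our negative results use only two properties of these strategies.

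**Definition 1 ($m$-leader strategy).** Let $m\ge1$. An $m$-leader strategy satisfies, at every time $t\ge1$:

- **(L1)** Either $a_{t+1}=\hat a_t$, or $a_{t+1}\in\mathcal V_{\hat a_t}$ and $N_{a_{t+1}}(t)<N_{\hat a_t}(t)$.
- **(L2)** If $a_{t+1}=\hat a_t$ and $N_{\hat a_t}(t)\ge m$, then every neighbour of $\hat a_t$ has been pulled.

IMED-UB and KLUCB-UB are $1$-leader strategies. Indeed, unpulled neighbours have priority, and a neighbour with at least as many pulls as the leader never has a strictly better index. If we add forced exploitation, by pulling the leader whenever it has fewer than $m$ samples, we obtain $m$-leader strategies.

A strategy *escapes* if it pulls every arm finitely many times. By Fatou's lemma,
$$\liminf_{T\to\infty}\frac{R(\nu,T)}T\ \ge\ \mathbb P(\text{escape})\,\Big(\mu^\star-\limsup_{a\to\infty}\mu_a\Big). \tag{2}$$

The *burn-in* is $\tau=|\{t\ge1:\hat a_t\ne a^\star\}|$, and the strategy *settles* if $\tau<\infty$. By (L1), at most $\tau+1$ pulls fall outside $\{a^\star\}\cup\mathcal V_{a^\star}$, and settling implies $N_{a^\star}(t)\to\infty$.

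## 3 Unimodal bandits with large or infinite sets of arms

### 3.1 Escape to infinity

Set $p_d=\dfrac{\log d}{4md}$.

**Theorem 2 (Escape).** *On an infinite graph, an $m$-leader strategy started at any arm escapes with positive probability in each of the following cases.*

*(a) Rewards are Bernoulli and $\liminf_{a\to\infty}(\mu_a)^m>p_c(G)$.*

*(b) Rewards are Gaussian, all but finitely many means lie in an interval of length $1$, $p_c(G)<p_d$, and $d\ge d_0(m)$. Here $d_0(m)$ depends only on $m$.*

For instance, IMED-UB has linear regret on $\mathbb Z^2$ with Bernoulli means $0.8+0.1/(1+\|a\|_1)$, even when started at the origin. Case (b) covers regular trees of large degree and, by Kesten's theorem, $\mathbb Z^k$ for large $k$.

**Theorem 3 (Settling).** *Let rewards be Gaussian, and assume that $G$ is finite or that $\mu_a\to-\infty$. Then, almost surely, IMED-UB settles and*
$$\limsup_{T\to\infty}\frac1{\log T}\sum_a\Delta_aN_a(T)\le c(\nu).$$

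Combining the two theorems with (2) gives a dichotomy.

**Corollary 4.** *Let rewards be Gaussian, $d\ge d_0(1)$ and $p_c(G)<\log(d)/(4d)$. Assume that $\mu_a\to\mu_\infty\in[-\infty,\mu^\star)$. Then IMED-UB settles almost surely if and only if $\mu_\infty=-\infty$. Otherwise its regret is linear.*

No finite gap rules out escape, but the size of the gaps decides whether escape is typical.

**Theorem 5 (Critical gap).** *Let $G=\mathbb Z^k$, so that $d=2k$. Let rewards be Gaussian, with all sub-optimal gaps in $[\Delta,\Delta+1]$, where $\Delta$ may depend on $k$. Start a $1$-leader strategy at $a^\star$ and let $k\to\infty$.*

*(a) If $\Delta-\sqrt{2\log d}\to-\infty$, then $\mathbb P(\text{escape})\to1$.*

*(b) If $\Delta-\sqrt{2\log d}\to+\infty$, then $\mathbb P(\tau=0)\to1$.*

The same mechanism operates on finite graphs.

**Theorem 6 (Hypercube).** *Let $G=\{0,1\}^d$, with Gaussian rewards and means in $[0,1]$, and fix $m$. With probability tending to $1$ as $d\to\infty$, an $m$-leader strategy pulls $(1-o(1))2^d$ distinct arms before it pulls any arm more than $d$ times. This holds uniformly over configurations and starting arms.*

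Take $\mu_a=\|a\|_1/d$ and $T=2^{d-1}$. For each $\varepsilon>0$, only an exponentially small fraction of the arms have a gap below $1/2-\varepsilon$. Theorem 6 therefore gives $R(\nu,T)\ge(1/2-o(1))T$, whereas $c(\nu)\log T\le2d^3$.

### 3.2 Guarantees free of the number of arms

For $\delta\in(0,1]$, call a configuration *$\delta$-steep* if every sub-optimal arm has a neighbour whose mean is larger by at least $\delta$.

**Theorem 7 (Burn-in of IMED-UB).** *Let rewards be Gaussian. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $\delta$, in the graph and in the configuration.*

*(a) For every $\delta$-steep configuration on a finite or infinite graph, $\mathbb E[\tau]$ is bounded by a finite function of $(d,\delta,\Delta_{a_1})$ alone. Moreover, for all $a\in\mathcal V_{a^\star}$,*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\le\frac1{\mathrm{KL}(\mu_a|\mu^\star)}.$$

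*(b) If in addition $\Delta_{a_1}\le1$, then with probability $1-o(1)$,*
$$\tau\le\exp\Big((\sqrt2+o(1))\frac{(\log d)^{3/2}}\delta\Big).$$

*(c) There is a $\delta$-steep configuration on a finite graph with degrees at most $d$ such that, starting from $a^\star$, with probability $1-o(1)$,*
$$\tau\ge\exp\Big((\sqrt2-o(1))\frac{(\log d)^{3/2}}\delta\Big).$$

In particular, any bound on $\mathbb E[\tau]$ that does not involve $|\mathcal A|$ is at least exponential in $1/\delta$.

### 3.3 An optimal strategy for infinite sets of arms

To avoid percolation, we move only after a comparison based on many samples. The strategy below combines hill climbing, restarts and a KL-UCB type threshold (Garivier and Cappé, 2011). Since the graph may contain infinite increasing paths, it also revisits a fixed list $e_1,e_2,\dots$ containing every arm. Let $f(n)=\log\big(n\log^3(n+2)\big)$.

> **Algorithm 2: RESTART-UB.** For epochs $r=1,2,\dots$:
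>
> 1. Choose a centre $c_r$. Take $c_1=a_1$, and $c_r=w_{r-2}$ for odd $r\ge3$. If $r$ is $2^j$ times an odd number with $j\ge1$, take $c_r=e_j$.
> 2. Reset all counts and means. Pull $c_r$ and each of its neighbours $r$ times. Let $w_r$ be the empirically best of these arms.
> 3. Repeat the following, with $n=N_{c_r}$ and $\lambda=\hat\mu_{c_r}-n^{-1/4}$.
>    - If a neighbour $b$ has $\hat\mu_b\ge\lambda-r^{-1/4}$, end the epoch.
>    - Otherwise, if a neighbour $b$ has $N_b\,\mathrm{KL}(\hat\mu_b|\lambda)<f(n)$, pull it.
>    - Otherwise, pull $c_r$.

**Theorem 8 (Asymptotic optimality).** *Consider any Gaussian or Bernoulli unimodal configuration with gaps at most $B$, on a finite or infinite graph. Under RESTART-UB, the total number of pulls outside $\{a^\star\}\cup\mathcal V_{a^\star}$ has finite expectation, and*
$$\limsup_{T\to\infty}\frac{R(\nu,T)}{\log T}\le c(\nu).$$
*If the configuration is $\delta$-steep, that expectation is at most $\Gamma=Cd(B+\log d)^2\delta^{-8}$, and $R(\nu,T)\le B\,\Gamma\log T$ for all $T\ge2$.*

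The strategy knows neither $B$ nor $\delta$. In the hypercube example above, its regret is polynomial in $d$.

Theorems 2, 5 and 6 are proved in Section 4, Theorems 3 and 7 in Section 5, and Theorem 8 in Appendix B.

## 4 Percolation analysis

We first show that, once the strategy touches a certain cluster, $\hat\mu^\star(t)$ stays high until the whole cluster has been pulled. This step is deterministic. We then compare that cluster with one of independent percolation. In the Bernoulli case, no comparison is needed.

**Proof of Theorem 2(a).** Call an arm occupied if its first $m$ rewards equal $1$. These events are independent, with positive probabilities $(\mu_a)^m$. Outside a finite set, these probabilities exceed some $p>p_c(G)$. Hence the occupied cluster of $a_1$ is infinite with positive probability. We work on this event.

Consider the $(m+1)$-th pull of an occupied arm $a$. Just before it, $a$ has empirical mean $1$ and $m$ pulls, so the leader has at most $m$ pulls. By (L1), $a$ is the leader. By (L2), all its neighbours have been pulled.

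At any time, the infinite cluster contains a pulled arm with an unpulled neighbour. By the previous paragraph, that arm has at most $m$ pulls. Thus $\hat\mu^\star(t)=1$ for all $t$. By (L1), an arm $a$ is then pulled only while $N_a(t)$ is at most the longest initial run of ones among the arms of $\{a\}\cup\mathcal V_a$. These runs are almost surely finite. ∎

In the rest of this section, rewards are Gaussian.

### 4.1 Notations

Fix a level $h$ and a finite set of arms $F$ such that $\mu_a<h$ for all $a\notin F$. An arm $a\notin F$ is called

- *persistent* if $\hat\mu_a^n>h$ for some $n>m$;
- *open* if $\hat\mu_a^n>h$ for all $n\le m$ and no neighbour of $a$ is persistent.

Arms of $F$ are neither persistent nor open. We take $F=\emptyset$ except in the proof of Theorem 2(b).

For an open arm $v$, let $\mathcal C(v)$ be its connected component in the set of open arms. Let $\overline{\mathcal C}(v)$ consist of $\mathcal C(v)$ and all its neighbours. We use the same notation for clusters of independent percolation.

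### 4.2 Strategy-based flooding

**Lemma 9 (Flooding).** *Consider an $m$-leader strategy and a time $\sigma$ by which an open arm $v$ has been pulled. Assume that each $a\in F$ has no persistent neighbour and satisfies $N_a(\sigma)\le m$ and $\max_{n\le m}\hat\mu_a^n\le h$. Then $\hat\mu^\star(t)>h$ at every time $t\ge\sigma$ at which some arm of $\overline{\mathcal C}(v)$ is unpulled. If $\mathcal C(v)$ is infinite, the strategy almost surely escapes.*

**Proof.** For such $t$, we prove by induction that (i) all arms of $F$ have at most $m$ pulls, and (ii) $\hat\mu^\star(t)>h$. Statement (i) holds at time $\sigma$.

Assume (i) at time $t$. Following $\mathcal C(v)$ from $v$ towards an unpulled arm, we find a pulled open arm $a$ with an unpulled neighbour. Suppose that $N_a(t)>m$, and consider the moment just before the $(m+1)$-th pull of $a$. By (L2), $a$ was not the leader. By (L1), the leader was a neighbour of $a$ with more than $m$ pulls, so it lies outside $F$. Its empirical mean was at least $\hat\mu_a^m>h$, so it is persistent. This contradicts the openness of $a$. Hence $N_a(t)\le m$, and $\hat\mu^\star(t)\ge\hat\mu_a(t)>h$.

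Now assume (i) and (ii) at time $t$. The leader is then outside $F$. By (L1), it can give an $(m+1)$-th pull to an arm of $F$ only if it has more than $m$ pulls itself. It would then be a persistent neighbour of that arm, which is excluded. So (i) holds at time $t+1$.

If $\mathcal C(v)$ is infinite, (i) and (ii) hold for all $t\ge\sigma$. Each later pull of an arm $a$ then satisfies $N_a(t)\le n$ for some $n$ and some $\ell\in(\{a\}\cup\mathcal V_a)\setminus F$ with $\hat\mu_\ell^n>h$. Since $\mu_\ell<h$, there are almost surely finitely many such pairs $(\ell,n)$. ∎

### 4.3 Comparison with independent percolation

Fix $\mu_0\in\mathbb R$, and call an arm *regular* if its mean lies in $[\mu_0,\mu_0+1]$. The set $F$ will never contain a regular arm. We choose
$$u=\sqrt{\frac{2\log d}m}-1,\qquad h=\mu_0+u,\qquad p=2p_d,\qquad q=e^{-(m+1)(u-1)^2/2}=d^{-1-1/m+o(1)}.$$
For large $d$, inequality (1) shows that a regular arm is persistent with probability at most $q$. Its first $m$ rewards all exceed $h$ with probability at least
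$$\mathbb P\big(\mathcal N(0,1)>u\big)^m=d^{-1}\exp\big(\sqrt{2m\log d}-O(\log\log d)\big),$$
which is larger than $p+q$ for large $d$.

Using independent coins, we can therefore *mark* some regular arms so that:

- a marked arm is not persistent, and its first $m$ rewards exceed $h$;
- given that it is not persistent, a regular arm is marked with probability exactly $p$.

One persistent arm closes all its neighbours at once, so open arms are strongly dependent. The next lemma handles this by using that marks are sparse. Thinning in order to obtain domination is an idea of Liggett, Schonmann and Stacey (1997).

**Lemma 10 (Domination).** *Let $d\ge d_0(m)$, and let $H$ be a set of regular arms. For $a\in H$, let $Z_a$ indicate that $a$ is marked and has no persistent neighbour in $H$. Then $(Z_a)_{a\in H}$ stochastically dominates $p_d$-percolation on $H$. This remains true if some given arms are conditioned not to be persistent.*

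**Proof.** Let $S$ be the set of persistent arms of $H$. With or without the conditioning, arms belong to $S$ independently, each with probability at most $q\le1/2$. Given $S$, the $Z_a$ are independent and
$$\mathbb P(Z_a=1\mid S)=p\,\mathbf 1\{S\cap(\{a\}\cup\mathcal V_a)=\emptyset\}.$$

Fix $a\in H$. Let $A$ be an event of positive probability that specifies finitely many of the variables $Z_{a'}$ with $a'\neq a$. Then $\mathbb P(A\mid S)$ is a product. Adding an arm $b$ to $S$ changes at most $d+1$ of its factors, and each changed factor either becomes $0$ or goes from $1-p$ to $1$. Hence, for any $b$ that can belong to $S$,
$$\mathbb P(A\mid b\in S)\le(1-p)^{-(d+1)}\,\mathbb P(A\mid b\notin S).$$
By Bayes' rule, $\mathbb P(b\in S\mid A)\le2q(1-p)^{-(d+1)}$. Since $(1-p)^{-(d+1)}=d^{1/(2m)+o(1)}$, we get
$$\mathbb P(Z_a=1\mid A)\ge p\Big(1-2(d+1)q(1-p)^{-(d+1)}\Big)=p\big(1-d^{-1/(2m)+o(1)}\big)\ge p_d$$
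for large $d$. Revealing the $Z_a$ one at a time gives the required coupling. ∎

**Lemma 11 (Reaching a large cluster).** *Consider $d$-regular graphs with $d\to\infty$. Assume that all arms other than $a_1$ are regular and that $h-\mu_{a_1}\to\infty$. Let $s_d\le\infty$ be such that, in $p_d$-percolation,*
$$\varepsilon_d:=\sup_v\mathbb P\big(|\overline{\mathcal C}(v)|<s_d\ \big|\ v\text{ occupied}\big)\to0.$$
*Then, with probability tending to $1$, an $m$-leader strategy pulls an open arm $v$ with $|\overline{\mathcal C}(v)|\ge s_d$ before it pulls any arm more than $m$ times.*

**Proof.** By (L1), the first arm to receive an $(m+1)$-th pull is the leader at that moment. By (L2), at least $d+1$ arms have been pulled by then. If no arm ever receives such a pull, infinitely many arms are pulled.

Fix $M>0$ and let $k=\lceil M/p\rceil$, which is at most $d$ for large $d$. Reveal the whole reward sequence and the mark of each arm when it is first pulled. By (1), $a_1$ is persistent with probability $o(1)$. Among the next $k$ new arms, some arm is persistent with probability at most $kq=o(1)$. None of them is marked or persistent with probability at most $(1-p)^k\le e^{-M}$.

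So, with probability at least $1-e^{-M}-o(1)$, a first marked arm $v\ne a_1$ is reached after a set $U$ of at most $k$ arms, none of them persistent. Condition on everything revealed up to this point. The arms of $H=\mathcal A\setminus(U\cup\{v\})$ still have their original law. With probability at least $1-dq=1-o(1)$, no neighbour of $v$ is persistent. We condition on this too, so that $v$ is open.

By Lemma 10, the open arms now dominate $p_d$-percolation conditioned on $v$ being occupied and $U$ being vacant. The set $U$ is vacant with probability at least $(1-p_d)^k\ge e^{-M}$ for large $d$. Hence $|\overline{\mathcal C}(v)|<s_d$ has conditional probability at most $e^M\varepsilon_d$. It remains to let $d\to\infty$ and then $M\to\infty$. ∎

### 4.4 Lower bounds on the numbers of pulled arms

**Proof of Theorem 2(b).** Choose $\mu_0$ so that the set $F$ of non-regular arms is finite. Let $\mathcal B$ be a ball around $a_1$, of radius $r\ge1$ so large that $F$ lies within distance $r-1$ of $a_1$.

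Removing finitely many vertices from an infinite cluster leaves an infinite cluster. Hence some arm $w$ at distance $r+1$ from $a_1$ has, with positive probability, an infinite cluster in $p_d$-percolation on $\mathcal A\setminus\mathcal B$. Let $\gamma_0=a_1,\gamma_1,\dots,\gamma_r=v$ be a shortest path to a neighbour $v\in\mathcal B$ of $w$. Choose bounded open intervals
$$J_{-1}<J_0<\dots<J_{r-1}<h<J_r.$$
Let $A$ be the event that:

- the first $m$ rewards of each $\gamma_i$ lie in $J_i$;
- the first $m$ rewards of every other arm of $\mathcal B$ lie in $J_{-1}$;
- no arm of $\mathcal B\cup\mathcal V_v$ is persistent.

These conditions concern finitely many independent arms, and regular arms have means below $h$. So $\mathbb P(A)>0$.

On $A$, we claim that until $v$ is pulled, all pulls fall in $\mathcal B$ and no arm has more than $m$ pulls. Indeed, as long as this holds, the leader is the pulled $\gamma_i$ with the largest index. It has the unpulled neighbour $\gamma_{i+1}$, so (L1) and (L2) preserve the claim. Since $\mathcal B$ is finite, $v$ is pulled at some finite time $\sigma$. The arm $v$ is open, and the assumptions of Lemma 9 hold at time $\sigma$.

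Given $A$, apply Lemma 10 with $H=\mathcal A\setminus\mathcal B$. With positive probability, $w$ lies in an infinite open cluster, and then so does $v$. Lemma 9 gives the escape. ∎

**Proof of Theorem 5.** (a) Take $\mu_0=\mu^\star-\Delta-1$, so that $h-\mu^\star=\sqrt{2\log d}-\Delta-2\to\infty$. Since $dp_d\to\infty$, Kesten's theorem and monotonicity in $p$ show that Lemma 11 applies with $s_d=\infty$. Lemma 9 concludes.

(b) Write $\Delta=\sqrt{2\log d}+2s$. By (1), with probability at least
$$1-e^{-s^2/2}-d\,e^{-(\sqrt{2\log d}+s)^2/2}\ge1-2e^{-s^2/2},$$
all empirical means of $a^\star$ exceed $\mu^\star-s$ and all those of its neighbours are below $\mu^\star-s$. On this event, $a^\star$ is always the leader. ∎

**Proof of Theorem 6.** Take $\mu_0=0$. All but $o(2^d)$ arms are at distance at least $d/3$ from a given arm $v$. In $p_d$-percolation with $v$ occupied, Lemma 14 in Appendix A shows that each of them lies outside $\overline{\mathcal C}(v)$ with probability at most $12e/(dp_d)=o(1)$. By Markov's inequality, Lemma 11 applies with some $s_d=(1-o(1))2^d$. Let $v$ be the arm that it provides.

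By (1), the probability that $\hat\mu_a^n>h$ for some arm $a$ and some $n\ge d$ is at most $2^de^{-d(h-1)^2/2}=o(1)$. Outside this event, Lemma 9 shows that the leader has fewer than $d$ pulls from the first pull of $v$ until $\overline{\mathcal C}(v)$ is exhausted. By (L1), no arm exceeds $d$ pulls during that period. Since $G$ is finite, the period ends. ∎

## 5 IMED-UB analysis without the number of arms

In this section, rewards are Gaussian and the strategy is IMED-UB. We first bound the time for which one sub-optimal arm can lead. We then show that the arms that ever lead lie in a subcritical cluster.

### 5.1 Time spent with a given leader

The following lemma is a pathwise form of the empirical bounds of Saber et al. (2020).

**Lemma 12.** *Let $b\in\mathcal V_\ell$ satisfy $\mu_b\ge\mu_\ell+2\varepsilon$, with $0<\varepsilon\le1$. The number of times $t$ with $\hat a_t=\ell$ is at most a random variable $Y_\ell$ that depends only on the rewards of $\ell$ and $b$, and $\mathbb E[Y_\ell]\le Cd\,\varepsilon^{-4}$.*

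**Proof.** Let $\lambda=\mu_b-\varepsilon$. With $\sup\emptyset=0$, define
$$A_1=\sup\{n:\hat\mu_\ell^n>\mu_\ell+\varepsilon\},\qquad A_2=\sum_{n\ge1}\mathbf 1\{\hat\mu_b^n\le\lambda\}\,n\,e^{n(\lambda-\hat\mu_b^n)^2/2}.$$
Suppose that $\hat a_t=\ell$. There are three cases.

- If $N_\ell(t)\le A_1$, then $N_{a_{t+1}}(t)\le A_1$ by (L1).
- If $b$ is unpulled, then $N_{a_{t+1}}(t)=0$.
- Otherwise $\hat\mu_b(t)\le\hat\mu^\star(t)\le\lambda$, so $\log N_{a_{t+1}}(t)\le I_{a_{t+1}}(t)\le I_b(t)\le\log A_2$.

Each pair formed by an arm and its current count is used at most once. We may therefore take $Y_\ell=(d+1)(A_1+A_2+1)$.

By (1), $\mathbb E[A_1]\le2/\varepsilon^2$. Integrating against the Gaussian density gives
$$\mathbb E[A_2]=\sum_{n\ge1}\frac{\sqrt n\,e^{-n\varepsilon^2/2}}{\varepsilon\sqrt{2\pi}}\le C\varepsilon^{-4}.\qquad∎$$

### 5.2 The set of leaders

Let $\mathcal L$ be the set of arms that are ever the leader. Define
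$$W=\mu_{a_1}-\inf_n\hat\mu_{a_1}^n,\qquad \mathcal S=\big\{a:\ \mu_a\ge\mu_{a_1}-W-\sqrt{2\log(2d)}\big\}.$$
Almost surely $W\ge0$, and (1) gives $\mathbb P(W>x)\le e^{-x^2/2}$.

**Lemma 13.** *We have $\mathbb E\big[|\mathcal L|\,\big|\,W\big]\le2|\mathcal S|$. If the configuration is $\delta$-steep, then $\tau\le\tau_1+\tau_2$, where*
$$\mathbb E[\tau_1]\le Cd^2\delta^{-4},\qquad\mathbb E[\tau_2\mid W]\le Cd^3\delta^{-4}|\mathcal S|.$$

**Proof.** Condition on the rewards of $a_1$. Call an arm $a$ *high* if $\sup_n\hat\mu_a^n\ge\mu_{a_1}-W$. Every leader is high, because $\hat\mu^\star(t)\ge\hat\mu_{a_1}(t)$. By (1), arms outside $\mathcal S$ are high independently, each with probability at most $1/(2d)$.

By (L1), $\mathcal L$ is connected, and it contains $a_1\in\mathcal S$. So each $\ell\in\mathcal L$ ends a self-avoiding path, of some length $j\ge0$, that starts in $\mathcal S$ and whose other $j$ vertices are high and outside $\mathcal S$. There are at most $|\mathcal S|d^j$ candidate paths of length $j$, and each qualifies with probability at most $(2d)^{-j}$. Summing over $j$ gives the first bound.

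For the second part, use Lemma 12 with $\varepsilon=\delta/2$. Let $\tau_1$ be the sum of $Y_\ell$ over the sub-optimal $\ell\in\{a_1\}\cup\mathcal V_{a_1}$, and let $\tau_2$ be the sum over the other sub-optimal $\ell\in\mathcal L$. The bound on $\mathbb E[\tau_1]$ is immediate. Each $Y_\ell$ in the second sum depends on only two arms, neither of which is $a_1$. Dropping the path conditions on these two arms, we obtain
$$\mathbb E[\tau_2\mid W]\le|\mathcal S|\sum_{j\ge0}d^j(2d)^{2-j}\cdot Cd\,\delta^{-4}=8Cd^3\delta^{-4}|\mathcal S|.\qquad∎$$

### 5.3 Upper bounds on the numbers of pulls of sub-optimal arms

Let $a\in\mathcal V_{a^\star}$ and $0<\varepsilon<\Delta_a/2$. Let $D_\varepsilon$ be the last count at which the empirical mean of $a$ or of $a^\star$ deviates by more than $\varepsilon$. It is integrable by (1).

If $a$ is pulled while $a^\star$ leads, then $N_a(t)<N_{a^\star}(t)$ and $I_a(t)\le\log t$. If moreover $N_a(t)>D_\varepsilon$, both empirical means are $\varepsilon$-accurate. It follows that
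$$N_a(T)\le\frac{2\log T}{(\Delta_a-2\varepsilon)^2}+D_\varepsilon+\tau+2. \tag{3}$$

**Proof of Theorem 3.** The set $\mathcal S$ is almost surely finite, and so is $\mathcal L$ by Lemma 13. Each sub-optimal arm has a strictly better neighbour, so Lemma 12 gives $\tau<\infty$. Letting $\varepsilon\to0$ in (3) concludes. ∎

**Proof of Theorem 7(a) and (b).** By steepness, each arm $a$ is within distance $\Delta_a/\delta$ of $a^\star$. Hence
$$|\mathcal S|\le2\exp\Big(\frac{\log d}\delta\big(\Delta_{a_1}+W+\sqrt{2\log(2d)}\big)\Big).$$
Since $W$ has a Gaussian tail, $\mathbb E|\mathcal S|$ is bounded in terms of $(d,\delta,\Delta_{a_1})$. Lemma 13 and (3) give (a).

For (b), note that $W\le(\log d)^{1/4}$ with probability $1-o(1)$. By Lemma 13 and Markov's inequality, $\tau\le d^4\delta^{-4}|\mathcal S|$ with probability $1-O(1/d)$. The claim follows from $\delta^{-4}\le e^{4/\delta}$. ∎

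### 5.4 A matching configuration

**Proof of Theorem 7(c).** Let $b=\lfloor d/4\rfloor$ and $k=\big\lfloor\big(\sqrt{2\log d}-(\log d)^{1/4}\big)/\delta\big\rfloor$. Take the $b$-ary tree of depth $k$ rooted at $a^\star$, and give mean $-i\delta$ to the arms at depth $i$. Its leaves form $b^{k-1}$ groups of $b$ siblings.

Arrange some of these groups as the nodes of a complete binary tree of height $j=\lfloor\log_2b^{k-1}\rfloor-1$. Join two leaves whenever their groups are adjacent in the binary tree. Join $a^\star$ to all leaves of the root group. The resulting graph has degrees at most $d$, and the configuration is $\delta$-steep.

We apply Lemmas 9 and 10, which only need $d$ to bound the degrees, with $m=1$ and $\mu_0=-k\delta$. Then $h\ge(\log d)^{1/4}-1$, so $a^\star$ is persistent with probability $o(1)$. Let $H$ consist of the leaves and their parents, all of which are regular. By Lemma 10, if $a^\star$ is not persistent, the open leaves dominate $p_d$-percolation on the leaves.

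In that percolation, each group independently contains an occupied leaf with probability $\rho=1-(1-p_d)^b\to1$. Given that the root group does, its cluster in the binary tree is a Galton–Watson tree with $\mathrm{Bin}(2,\rho)$ offspring. The size of generation $j$, divided by $(2\rho)^j$, has mean $1$ and variance at most $(1-\rho)/(2\rho-1)\to0$. So, with probability $1-o(1)$, some open neighbour $v$ of $a^\star$ satisfies
$$|\mathcal C(v)|\ge\tfrac12(2\rho)^j=\exp\big((1-o(1))\,k\log d\big).$$

By Theorem 3, IMED-UB settles. Hence $v$ is pulled, by (L2), and $\hat\mu^\star(t)\to0<h$. By Lemma 9, every arm of $\mathcal C(v)$ is then pulled. Therefore $\tau\ge|\mathcal C(v)|-d-1$, which gives the claim. ∎

## Conclusion

Playing only around the leader does not confine a strategy to a small part of the graph. IMED-UB and KLUCB-UB explore a percolation cluster, and for Gaussian rewards this cluster can extend through arms whose gaps are up to about $\sqrt{2\log d}$. Forcing a fixed number of pulls of the leader does not prevent escape in high dimension. The constant $c(\nu)$ nevertheless remains attainable on infinite graphs.

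Three points are left open. Our Gaussian escape results need large degree, and we do not know whether IMED-UB always settles on $\mathbb Z$ or $\mathbb Z^2$ with bounded Gaussian means. The exponent in Theorem 7 is sharp in probability, while our bound on $\mathbb E[\tau]$ is larger. Finally, OSUB and unimodal Thompson sampling are not covered by Definition 1.

## Appendix A. Percolation on the hypercube

The following second moment argument is classical; see Fill and Pemantle (1993) for bond percolation.

**Lemma 14.** *In $p$-percolation on the hypercube, two arms at distance $k$ are joined by a shortest path with occupied interior with probability at least $1-4e/(pk)$.*

**Proof.** We may assume that $pk>4e$. Let $X$ count such paths. Let $J$ be the number of interior vertices that a uniformly random shortest path shares with a fixed one. Then $\mathbb E[X^2]/\mathbb E[X]^2=\mathbb E[p^{-J}]$.

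Suppose that $j$ given interior vertices cut the fixed path into pieces of lengths $k_0,\dots,k_j\ge1$. The random path visits all of them with probability $k_0!\cdots k_j!/k!$. Let $\Sigma_j(k)$ be the sum of $k_0!\cdots k_j!$ over all such decompositions of $k$.

Isolating the two extreme terms shows that $\sum_{i=1}^{s-1}i!\,(s-i)!\le4\,(s-1)!$ for $s\ge2$. By induction on $j$, this gives $\Sigma_j(k)\le4^j(k-j)!$. Since $k!/(k-j)!\ge(k/e)^j$,
$$\mathbb E[p^{-J}]\le\sum_{j=0}^{k-1}p^{-j}\,\frac{\Sigma_j(k)}{k!}\le\sum_{j\ge0}\Big(\frac{4e}{pk}\Big)^j.$$
We conclude with $\mathbb P(X>0)\ge\mathbb E[X]^2/\mathbb E[X^2]$. ∎

## Appendix B. RESTART-UB analysis

We prove Theorem 8. Each epoch is given its own independent reward sequences, and counts and means refer to the current epoch.

In both families, $\mathrm{KL}(x|y)\ge(x-y)^2/2$. So Step 3 pulls a neighbour $b$ only if $N_b<2\sqrt r f(n)$. Throughout epoch $r$, we thus have
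$$N_b\le g_r(n):=r+2\sqrt r\,f(n). \tag{4}$$

**Epochs with a sub-optimal centre.** Let $c=c_r\ne a^\star$, and let $b$ be a better neighbour of $c$. Suppose that Step 3 pulls $c$ at count $n$. Then either $\hat\mu_c^n>\mu_c+n^{-1/4}$, or $\lambda\le\mu_b$. In the second case, some $k\le g_r(n)$ satisfies $\hat\mu_b^k<\mu_b$ and $k\,\mathrm{KL}(\hat\mu_b^k|\mu_b)\ge f(n)$.

By Chernoff's inequality, the expected number of pulls of $c$ in the epoch is at most
$$r+\sum_{n\ge1}\Big(e^{-\sqrt n/2}+g_r(n)\,e^{-f(n)}\Big)\le Cr.$$
We now use (4), the bound $f(n)\le C\sqrt n$ and Jensen's inequality. Given the past, the epoch has expected length at most $Cdr$.

Let $Q\le\infty$ be the number of epochs started. The total expected length of the epochs with a sub-optimal centre is at most
$$\sum_{r\ge1}Cdr\,\mathbb P(Q\ge r)\le Cd\,\mathbb E[Q^2]. \tag{5}$$
All pulls outside $\{a^\star\}\cup\mathcal V_{a^\star}$ occur in such epochs.

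**The number of epochs.** Let $\eta\in(0,1]$ be a lower bound on the gaps in $\mathcal V_{a^\star}$. Call epoch $r$ *accurate* if $|\hat\mu_a^k-\mu_a|<3\eta/8$ for all $a\in\{c_r\}\cup\mathcal V_{c_r}$ and all $k\ge r$. By (1), given the past, this fails with probability at most $2(d+1)e^{-r\eta^2/16}$.

An accurate epoch with $c_r=a^\star$ and $r\ge(8/\eta)^4$ never ends. Indeed, every neighbour $b$ then satisfies
$$\hat\mu_{a^\star}-\hat\mu_b>\eta/4\ge n^{-1/4}+r^{-1/4}.$$
If $a^\star=e_j$, then $a^\star$ is the centre at least once in every $2^{j+1}$ epochs. Hence $Q$ has an exponential tail, and (5) is finite.

**Asymptotic optimality.** Epochs with a sub-optimal centre end almost surely, so epoch $Q$ has centre $a^\star$. In that epoch, (4) forces $n\to\infty$, and so $\lambda\to\mu^\star$. By the law of large numbers and the rule in Step 3, each $b\in\mathcal V_{a^\star}$ is almost surely pulled at most $(1+o(1))\log(T)/\mathrm{KL}(\mu_b|\mu^\star)$ times up to time $T$.

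For $T\ge2$, the pulls of $b$ in epochs with centre $a^\star$ number at most
$$Q\,g_Q(T)\le CQ^2\log T. \tag{6}$$
Since $Q^2$ is integrable, the reverse Fatou lemma applies to these pulls. Together with (5) and the boundedness of the gaps, it gives $\limsup_TR(\nu,T)/\log T\le c(\nu)$.

**Steep configurations.** Take $\eta=\delta$. Let $Q_0$ be the last inaccurate epoch, or $0$ if there is none. Summing the failure probabilities gives $\mathbb P(Q_0\ge r)\le Cd\,\delta^{-2}e^{-r\delta^2/16}$, and hence $\mathbb E[Q_0^2]\le C\delta^{-4}\log^2(d/\delta)$.

In an accurate odd epoch with $c_r\ne a^\star$, we have $\mu_{w_r}\ge\mu_{c_r}+\delta/4$. At most $4B/\delta$ consecutive odd epochs can be of this kind. Therefore
$$Q\le Q_0+(8/\delta)^4+8B/\delta+C,$$
and $\mathbb E[Q^2]\le C(B+\log d)^2\delta^{-8}$. Inserting this in (5) and (6) gives the two finite-time bounds. ∎

## References

- R. Combes and A. Proutière. Unimodal bandits: regret lower bounds and optimal algorithms. *ICML*, 2014.
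- J. A. Fill and R. Pemantle. Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. *Annals of Applied Probability*, 3, 1993.
- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
- J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 16, 2015.
- H. Kesten. Asymptotics in high dimensions for percolation. In *Disorder in Physical Systems*, Oxford University Press, 1990.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.
- T. M. Liggett, R. H. Schonmann and A. M. Stacey. Domination by product measures. *Annals of Probability*, 25, 1997.
- S. Paladino, F. Trovò, M. Restelli and N. Gatti. Unimodal Thompson sampling for graph-structured arms. *AAAI*, 2017.
- H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 58, 1952.
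- H. Saber, P. Ménard and O.-A. Maillard. Forced-exploration free strategies for unimodal bandits. arXiv:2006.16569, 2020.
- H. Saber, P. Ménard and O.-A. Maillard. Indexed minimum empirical divergence for unimodal bandits. *NeurIPS*, 2021. arXiv:2112.01452.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.
- C. Trinh, E. Kaufmann, C. Vernade and R. Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. *ALT*, 2020.
- J. C. Wierman. Substitution method critical probability bounds for the square lattice site percolation model. *Combinatorics, Probability and Computing*, 4, 1995.
- D. Wilkinson and J. F. Willemsen. Invasion percolation: a new form of percolation theory. *Journal of Physics A*, 16, 1983.
- J. Y. Yu and S. Mannor. Unimodal bandits. *ICML*, 2011.
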